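# Two Moments Suffice for Causal Inference with Noisy Treatment and No Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear causal effect can sometimes be recovered from a single noisy measurement of a continuous treatment. Existing results for an unrestricted causal curve use the whole observed distribution, and they require additive outcome noise that is independent of the treatment. We ask whether the mean and variance curves of the naive regression are already enough. We prove that they are when the treatment is conditionally Gaussian, for a measurement error of arbitrary unknown distribution. The outcome noise need not be additive or independent, and the causal curve need not be continuous. It suffices that the outcome variance is constant, an unknown polynomial in the treatment, an unknown quadratic in the mean, or a combination of these. In each case we determine the exceptions exactly. The proof rests on a rigidity theorem for Gaussian smoothing. Its simplest case says that if $W$ is standard normal and $\operatorname{Var}g(x+W)$ does not depend on $x$, then $g$ is affine.

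## 1 Introduction

Suppose that we want the effect of a continuous treatment $X^*$ on an outcome $Y$. We observe the confounders $Z$, but only a noisy version $X$ of the treatment. Regressing $Y$ on $Z$ and $X$, which we call the naive regression, then gives a distorted causal curve. The usual corrections need side information, such as an instrument or a second measurement.

Pöllänen and Marttinen (2024) avoid side information with their CEME model. Its treatment is Gaussian given $Z$, and independent Gaussian errors are added to the treatment and the outcome. They show that a smooth nonlinear causal curve is then identifiable. They also regard independent additive noise as essential, and expect that weakening it would bring back the need for side information.

For the outcome, that assumption is strong. It makes all units with the same covariates respond identically to a change in treatment. It fails, for example, if patients differ in their sensitivity to a pollutant, or if the outcome is their number of hospital visits.

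We therefore ask which part of the data identifies the causal curve. The naive regression supplies a fitted mean $\mathbb E[Y\mid z,x]$ and a residual variance $\operatorname{Var}[Y\mid z,x]$. The mean alone cannot distinguish a sharp causal curve seen through much noise from a smoother curve seen through little noise. But measurement error also inflates the residual variance where the causal curve is steep. *Does this inflation always reveal the amount of error?* We show that it does, except for an explicit list of curves.

The closest earlier work is of two kinds. Schennach and Hu (2013), on whom the CEME analysis builds, and Gassiat et al. (2022) treat nonparametric curves under full independence of the outcome noise. Huwang and Huang (2000) and Wang (2004) use only two conditional moments, but for parametric curves with Berkson error. Wang verifies identifiability in examples and assumes it in general. To our knowledge, two moments have not been shown to identify an unrestricted curve without side information. Appendix A gives further comparisons.

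In summary, we identify the causal curve from two conditional moments, in models that admit heterogeneous effects and count outcomes. We find all exceptions, and for Gaussian errors we give an explicit equation for the error variance. We also show that the result is special to one mismeasured variable: with two candidates, even all conditional moments together can fail.

## 2 Methods

### 2.1 Models for causal estimation

We keep the causal graph of CEME, with edges $Z\to X^*$, $Z\to Y$, $X^*\to Y$ and $X^*\to X$. The mechanisms are

$$X^*\mid Z=z\sim N\big(\mu_{X^*}(z),\sigma_{X^*}^2(z)\big),\qquad X=X^*+\Delta X,\qquad Y=f_Y(Z,X^*,U_Y).\tag{1}$$

Here $X^*$ and $Y$ are scalars, $\sigma_{X^*}>0$ and $\mathbb E[\Delta X]=0$. The variables $\Delta X$, $U_Y$ and $(Z,X^*)$ are mutually independent. The distribution of $\Delta X$ is otherwise arbitrary.

Let $\mu_Y(z,x^*)$ and $v_Y(z,x^*)$ be the mean and variance of $f_Y(z,x^*,U_Y)$. Thus $\mu_Y(z,x^*)=\mathbb E[Y\mid z,do(x^*)]$. We call a value of $z$ a *stratum*. In each stratum we assume

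$$\mathbb E\big[|\mu_Y(z,X^*)|^r\mid Z=z\big]<\infty\quad\text{for some }r>2.\tag{2}$$

Functions of $x^*$ that agree almost everywhere are treated as equal. Throughout, $W$ is a standard normal variable.

We consider four model variants. Each restricts $v_Y$ within a stratum. All coefficients are unknown and may vary freely with $z$.

- **Const:** $v_Y$ does not depend on $x^*$. This variant contains CEME.
- **Poly($k$):** $v_Y$ is a polynomial in $x^*$ of degree at most $2k$. Const is Poly(0).
- **Quad:** $v_Y=p_0+p_1\mu_Y+c\mu_Y^2$, with constants $p_0,p_1$ and $c>-1$.
- **General:** the same formula holds, with $p_0$ and $p_1$ polynomials in $x^*$ of any degree.

**Definition 1 (Identifiability from two moments).** A model is *identifiable from two moments* within a variant if the following holds. Every model of that variant with the same distribution of $(Z,X)$, the same $\mathbb E[Y\mid Z,X]$ and the same $\mathbb E[Y^2\mid Z,X]$ also has the same distribution of $\Delta X$ and, in almost every stratum, the same $\mu_{X^*}$, $\sigma_{X^*}$, $\mu_Y$ and $v_Y$.

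### 2.2 Inference from the naive regression

The mechanism is easiest to see when $\Delta X\sim N(0,\tau^2)$ with $\tau>0$. Fix a stratum, and put $m(x)=\mathbb E[Y\mid z,x]$ and $\sigma_X^2=\operatorname{Var}[X\mid z]$. Both $m$ and $\operatorname{Var}[Y\mid z,x]$ are then analytic in $x$.

**Proposition 1.** *Suppose that, in this stratum, $v_Y$ is constant and $\mu_Y$ is not affine. Then there is exactly one $t\ge0$ for which*

$$\operatorname{Var}[Y\mid z,x]-\sum_{k\ge1}\frac{t^k}{k!}\,m^{(k)}(x)^2\tag{3}$$

*is finite and constant in $x$. The constant is $v_Y$, and $\tau^2=t\sigma_X^2/(t+\sigma_X^2)$.*

The proof is in Appendix D. In particular, $t=0$ is not a solution. Gaussian measurement error therefore always makes the naive residuals of a nonlinear, homoscedastic model heteroscedastic.

This suggests fitting a Gaussian-error model with the loss

$$-\log p_\theta(X\mid Z)+\big(Y-\mathbb E_\theta[Y\mid Z,X]\big)^2+\big(Y^2-\mathbb E_\theta[Y^2\mid Z,X]\big)^2,$$

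whose last two terms are the criterion of Wang (2004). It needs only one-dimensional Gaussian integrals, with no encoder or outcome likelihood. If the three terms are integrable at the true model, that model minimizes the expectation of each. Every population minimizer then matches the three observable objects in Definition 1. Under the condition of Theorem 2(1) below, it therefore has the true causal curve.

### 2.3 Identifiability analysis

Our analysis rests on the following theorem, proved in Appendix B. Write $Pg(x)=\mathbb E\,g(x+W)$.

**Theorem 1 (Rigidity).** *Let $g:\mathbb R\to\mathbb R$ be measurable, with $P(g^2)$ finite everywhere. Suppose that*

$$P(g^2)=\lambda\,(Pg+a)^2+b\tag{4}$$

*for a constant $\lambda>0$ and real polynomials $a,b$. Then $g=q+h$ almost everywhere, where $q$ is a polynomial and $h''=(\log\lambda)\,h$. In particular, if $\operatorname{Var}g(x+W)$ is constant in $x$, then $g$ is affine.*

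The solutions of (4) produce the exceptions. In the next definition, $q$ denotes a polynomial, the constants are real, and derivatives are taken in $x^*$.

**Definition 2.** A stratum is *exceptional* under the following conditions.

| Variant | Condition on $\mu_Y(z,\cdot)$ |
|---|---|
| Const | It is affine. |
| Poly($k$) | It is a polynomial of degree at most $k+1$. |
| Quad | It solves $\mu_Y''=\kappa\mu_Y+\beta$. |
| General | It equals $q+Ae^{ax^*}$, or it equals $q+h$ with $h''=\kappa h$ and $p_1+2(1+c)q$ constant. |

Up to an additive constant, the exceptions for Quad are thus lines, parabolas, sinusoids and the curves $Ae^{ax^*}+Be^{-ax^*}$. We say that $\Delta X$ has a *Gaussian factor* if it is distributed as a sum of two independent variables, one of which is a nondegenerate Gaussian.

**Theorem 2.** *Consider a model (1)–(2) in any one of the variants.*

1. *If the non-exceptional strata have positive probability, the model is identifiable from two moments within that variant.*
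2. *Suppose that almost every stratum is exceptional and that $\Delta X$ has a Gaussian factor. Then a continuum of other models in the variant give the same distribution of $(Z,X,Y)$. Their causal curves differ from $\mu_Y(z,\cdot)$ in almost every stratum where it is not constant.*

*Proof outline.* The details are in Appendix C. Two models with the same distribution of $(Z,X)$ can differ in their treatment and error distributions only by moving some Gaussian variance $\delta$ from one to the other. If $\delta\neq0$, the first two outcome moments of one model are Gaussian smoothings of those of the other. Both models obey the variance restriction, and this gives (4). Theorem 1 and a comparison of coefficients then make almost every stratum exceptional. Conversely, in exceptional strata the transfer of variance preserves the restriction. ∎

For Const, part 1 strengthens Proposition 1 of Pöllänen and Marttinen (2024), read almost everywhere in $z$. It removes their smoothness conditions, the normality of both errors, and the additivity and independence of the outcome noise. It adds only (2), which their neural networks satisfy. As in their result, the informative strata identify the error distribution and thereby all other strata.

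The Gaussian treatment assumption can follow from the data. By Cramér (1936), independent summands of a Gaussian variable are Gaussian. Hence if $X\mid Z$ is Gaussian, as it is in CEME, part 1 also excludes competing models with any other nondegenerate treatment distribution.

## 3 Examples and results

### 3.1 Models that are identified

Exceptional curves are analytic, and the bounded ones are constants plus sinusoids. A curve with a jump or a kink is therefore never exceptional. Neither is a bounded, monotone, nonconstant dose-response curve. Theorem 2 identifies such curves in each of the following two settings.

**Heterogeneous effects.** Let

$$Y=U\mu_Y(Z,X^*)+U_0+U_1X^*+\dots+U_k(X^*)^k,$$

where $\mathbb EU=1$ and $\mathbb EU_j=0$. The exogenous coefficients may have any joint distribution with finite variances, and $k$ may be unknown. This model belongs to General, with $c=\operatorname{Var}U$.

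**Counts and positive outcomes.** Quad contains the variance functions $\phi\mu$, $\mu+c\mu^2$ and $c\mu^2$, as well as $\mu-\mu^2/n$ for $n\ge2$. These cover quasi-Poisson, negative binomial, gamma and binomial outcomes (see Morris, 1982). Neither the family nor its dispersion needs to be known.

The method also applies to Berkson error, where $X^*=X+\tau W$ with $W$ independent of $X$. If $\mathbb E\mu_Y(z,x+\tau W)^2$ is finite for all $x$, the proof of Proposition 1 shows that $t=\tau^2$ is the only solution of (3). By analyticity, the design only needs a support with a finite accumulation point. This gives a nonparametric form of Assumption A6 of Wang (2004) for scalar Gaussian error.

### 3.2 Models that are not identified

**Unrestricted variance and binary outcomes.** When $\Delta X$ has a Gaussian factor, the construction in part 2 preserves the observed distribution for every causal curve. Some restriction on the outcome is therefore necessary. The construction also keeps a binary outcome binary, with $v_Y=\mu_Y-\mu_Y^2$. Hence $c>-1$ cannot be weakened to $c\ge-1$.

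**Two variables that may be mismeasured.** Put

$$\psi(x_1,x_2)=e^{\gamma(x_1+x_2)}\cos\big(\gamma(x_1-x_2)\big),\qquad \gamma^2=\pi/2.$$

In the first model, $X_1^*$ and its error are standard normal, $X_2^*\sim N(0,2)$ is measured exactly, and $Y=\psi(2X_1^*,X_2^*)+\Delta Y$. The noise $\Delta Y$ is standard normal, and these four variables are independent. The second model exchanges the roles of the two coordinates.

In both models, $X\sim N(0,2I)$. Given $X=x$, the noiseless outcome is distributed as $\psi(x_1+\sqrt2W,x_2)$ in the first model and as $\psi(x_1,x_2+\sqrt2W)$ in the second. Each power $\psi^n$ is a linear combination of terms

$$\exp\{\gamma(n+ij)x_1+\gamma(n-ij)x_2\},\qquad j\in\mathbb Z.$$

Averaging over $W$ multiplies such a term by $e^{\gamma^2(n+ij)^2}$ in the first model and by $e^{\gamma^2(n-ij)^2}$ in the second. The ratio is $e^{2\pi inj}=1$.

Thus $\mathbb E[Y^n\mid X]$ is the same in both models for every $n$, although the causal surface is non-exceptional in each coordinate. Conditional moments cannot even tell which variable is mismeasured. The periodicity used here is the one behind the moment indeterminacy of the lognormal distribution (Heyde, 1963).

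## 4 Conclusion

With a conditionally Gaussian treatment, identification without side information does not require independent additive outcome noise. Under a broad restriction on the outcome variance, the naive mean and variance curves determine the causal curve, apart from the exceptions in Definition 2.

The Gaussian treatment is the main limitation. Because of it, our theorem does not contain the results for other treatment distributions that assume independent noise. We do not know the exceptions when the error is Gaussian and the treatment distribution is arbitrary. Our results also concern population quantities, and we have not studied convergence rates or finite-sample performance.

## Appendix A. Literature on the identifiability of related models

**Independent outcome noise.** Moving a Gaussian factor between signal and error is the classical obstruction in the linear model (Reiersøl, 1950). Schennach and Hu (2013) study nonlinear curves with general treatment distributions. Like them, we begin by cancelling the error that two competing models share, but we do not use their theorem. Gassiat et al. (2022) allow arbitrary independent errors when the signal has tails lighter than Gaussian.

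**Moment restrictions.** Chen et al. (2008) use moment restrictions for a binary regressor. Ben-Moshe et al. (2017) exploit covariates in additive and polynomial models. Chesher (1991) describes the distortion caused by measurement error to first order in its variance. Evdokimov and Zeleneev (2024) combine such approximations with an instrument.

**Analytic tools.** Identity (5) below is the isometry of Bargmann (1961). Step 1 uses the inequality of Chapman and Robbins (1951). Step 5 follows the idea of the convolution theorem of Titchmarsh (1926), that the extreme frequencies of a product cannot cancel.

## Appendix B. Proof of Theorem 1

We write $\zeta=x+iy$ and $\langle\zeta\rangle=1+|\zeta|$. Constants $C$ may change from line to line. An entire function has *exponential type* if it is bounded by $Ce^{C|\zeta|}$.

### B.1 Gaussian smoothing

If $P|f|$ is finite on $\mathbb R$, then

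$$Pf(\zeta)=(2\pi)^{-1/2}\int f(s)e^{-(s-\zeta)^2/2}\,ds$$

is entire, and $|Pf(x+iy)|\le e^{y^2/2}P|f|(x)$. The map $P$ is injective by uniqueness of Fourier transforms. It maps polynomials bijectively to polynomials and preserves leading terms.

Let $\Xi=\xi+i\eta$, where $\xi,\eta$ are independent $N(0,1/2)$ variables. Then $\mathbb E\,\Xi^j\bar\Xi^k=k!\,1\{j=k\}$. For $u=Pf$ we have $u^{(k)}(x)=\mathbb E[f(x+W)\mathrm{He}_k(W)]$, where $\mathrm{He}_k$ are the Hermite polynomials. If $P|f|^2(x)<\infty$, Parseval's identity gives

$$P|f|^2(x)=\sum_{k\ge0}\frac{|u^{(k)}(x)|^2}{k!}=\mathbb E|u(x+\Xi)|^2,\qquad P(f^2)(x)=\sum_{k\ge0}\frac{u^{(k)}(x)^2}{k!}.\tag{5}$$

In particular, for a real polynomial $f$ of degree $d\ge1$,

$$\deg\big(P(f^2)-(Pf)^2\big)=2d-2.\tag{6}$$

**Lemma 1.** *Let $u$ be entire with $|u(\zeta)|\le Ce^{|\zeta|^2/3}$. Then $B_u=\sum_k(u^{(k)})^2/k!$ is entire, and*

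$$|B_u(\zeta+it)|\le e^{t^2/2}\,\mathbb E|u(\zeta+\Xi)|^2\qquad(\zeta\in\mathbb C,\ t\in\mathbb R).$$

*Proof.* Taylor expansion in $L^2$ gives $B_u(\zeta)=\mathbb E[u(\zeta+\Xi)u(\zeta+\bar\Xi)]$. This is entire by dominated convergence.

If $u$ is a polynomial, let $f$ be the polynomial with $Pf=u(\zeta+\cdot)$. By (5), $P(f^2)=B_u(\zeta+\cdot)$. The claim is then the inequality $|P(f^2)(it)|\le e^{t^2/2}P|f|^2(0)$.

In general, Cauchy's estimate on the circle of radius $\sqrt{6/5}\,|\zeta|$ bounds all Taylor polynomials of $u$ by a common $Ce^{2|\zeta|^2/5}$. Since $4/5<1$, dominated convergence passes the inequality to the limit. ∎

### B.2 Functions of exponential type

**Lemma 2.** *Let $f_1,f_2$ be nonzero entire functions of exponential type that are polynomially bounded on $\mathbb R$. There are real numbers $\omega_1,\omega_2$ and points $\zeta_n$ with $|\zeta_n|\le3\operatorname{Im}\zeta_n\to\infty$ such that both pairs $(f,\omega)=(f_i,\omega_i)$ satisfy:*

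- *(a) $|f(\zeta)|\le C\langle\zeta\rangle^Ce^{\omega y}$ for $y\ge0$;*
- *(b) $\log|f(\zeta_n)|/\operatorname{Im}\zeta_n\to\omega$;*
- *(c) $f^{(k)}(\zeta_n)/f(\zeta_n)\to(-i\omega)^k$ for each $k$, and these ratios are bounded by $C\sqrt{k!/3^k}$ uniformly in $n$ and $k$.*

*Proof.* By the Phragmén–Lindelöf theorem, $f(\zeta)e^{i\sigma\zeta}(\zeta+i)^{-d}$ is bounded in the upper half-plane for some real $\sigma$ and integer $d$ (Levin, 1996, Lecture 6). The canonical factorization of bounded analytic functions (Garnett, 1981, Chapter II) then gives

$$f(\zeta)=(\zeta+i)^de^{-i\omega\zeta}F(\zeta),$$

where $\omega$ is real, $F$ is bounded, and

$$\log|F(\zeta)|=\sum_{\operatorname{Im}\beta>0}\log\left|\frac{\zeta-\beta}{\zeta-\bar\beta}\right|+\int_{\mathbb R}\frac{y\,d\nu(s)}{|s-\zeta|^2}.$$

Here $\beta$ runs over zeros of $f$, with multiplicity, and $\nu$ is a signed measure. Both $\sum_{\operatorname{Im}\beta>0}\operatorname{Im}\beta/\langle\beta\rangle^2$ and $\int d|\nu|/\langle s\rangle^2$ are finite. This proves (a).

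Differentiating the representation bounds $|F'/F|$ by

$$H(\zeta)=\sum_{\operatorname{Im}\beta>0}\frac{4\operatorname{Im}\beta}{|\zeta-\beta||\zeta-\bar\beta|}+\int\frac{d|\nu|(s)}{|s-\zeta|^2}.$$

The same function bounds $|\log|F||/y$, because $\log s\le s-1$ and $|\zeta-\bar\beta|^2-|\zeta-\beta|^2=4y\operatorname{Im}\beta$.

Let $\zeta$ be uniformly distributed on the disc $|\zeta-2iR|<R$. On this disc, $|\zeta-\bar\beta|\ge(R+|\beta|)/C$ whenever $\operatorname{Im}\beta\ge0$. For every complex $\beta$ and $p\in\{1,3/2\}$, we also have $\mathbb E|\zeta-\beta|^{-p}\le C(R+|\beta|)^{-p}$. Dominated convergence gives $\mathbb EH(\zeta)\to0$ as $R\to\infty$.

By Jensen's formula, $f$ has $O(R)$ zeros of modulus at most $R$. Summing over all zeros therefore gives $\mathbb E\sum_\beta|\zeta-\beta|^{-3/2}\to0$. Hence $S(\zeta)=\sum_\beta|\zeta-\beta|^{-2}$ tends to zero in probability.

We can thus choose one sequence $\zeta_n$, avoiding the zeros, along which $H$ and $S$ tend to zero for both functions. This gives (b), and also $f'(\zeta_n)/f(\zeta_n)\to-i\omega$.

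Hadamard's factorization (Levin, 1996, Lecture 4) gives

$$\frac{f(\zeta_n+t)}{f(\zeta_n)}=e^{tf'(\zeta_n)/f(\zeta_n)}\prod_\beta\Big(1+\frac{t}{\zeta_n-\beta}\Big)e^{-t/(\zeta_n-\beta)}\qquad(t\in\mathbb C).$$

Since $|(1+s)e^{-s}|\le e^{|s|^2/2}$, the product is bounded by $e^{S(\zeta_n)|t|^2/2}$. It equals 1 at $t=0$, so it tends to 1 locally uniformly by the theorems of Montel and Liouville. This proves the limits in (c). After discarding finitely many $n$, the left side is bounded by $Ce^{|t|^2/8}$. Cauchy's estimate at radius $2\sqrt k$ and Stirling's formula give the bound in (c). ∎

### B.3 The rigidity argument

Put $u=Pg$ and $u_2=P(g^2)$. Both are entire, so (4) holds on $\mathbb C$. Let $m$ bound the degrees of $a$ and $b$. Set $\alpha=\sqrt{\log\lambda}$ if $\lambda>1$, and $\alpha=1$ otherwise.

Steps 1–3 bring $u$ within the scope of Lemma 2. Steps 4–5 show that $u''-(\log\lambda)u$ is a polynomial.

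**Step 1: growth on the real axis.** For real $t$ we have $u(x+t)=\mathbb E[g(x+W)e^{tW-t^2/2}]$. Cauchy–Schwarz and (4) give

$$|u(x+t)|\le e^{t^2/2}\sqrt{u_2(x)}\le e^{t^2/2}\big(\sqrt\lambda\,|u(x)|+C\langle x\rangle^m\big).$$

If $\lambda\le1$, go from $0$ to $x$ in $\lceil x^2\rceil$ equal steps. The factors $e^{t^2/2}$ multiply to at most $e^{1/2}$, so $|u(x)|\le C\langle x\rangle^{m+2}$.

If $\lambda>1$, take steps of length $\alpha$ away from the origin. Since $e^{\alpha^2/2}\sqrt\lambda=e^{\alpha^2}$, each step increases $e^{-\alpha|x|}|u(x)|$ by at most $Ce^{-\alpha|x|}\langle x\rangle^m$. These increments are summable, so $|u(x)|\le Ce^{\alpha|x|}$.

In both cases, $u_2(x)\le C\cosh(2\alpha x)$.

**Step 2: $u$ has exponential type.** Define the even functions

$$U(y)=\sup_x\frac{|u(x+iy)|}{\sqrt{\cosh2\alpha x}},\qquad V(y)=\sup_x\frac{\|u(x+iy+\Xi)\|}{\sqrt{\cosh2\alpha x}},$$

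where $\|\cdot\|$ is the $L^2$ norm of a random variable. By (4),

$$\sqrt\lambda\,|u(\zeta)|\le|u_2(\zeta)|^{1/2}+C\langle\zeta\rangle^m.\tag{7}$$

Since $|u_2(x+iy)|\le e^{y^2/2}u_2(x)$, Step 1 gives $U(y)\le Ce^{y^2/4}$. Lemma 1 therefore applies to $u$. Moreover $B_u=u_2$, because these entire functions agree on $\mathbb R$ by (5). Inserting Lemma 1 in (7) yields, for all real $y$ and $t$,

$$\sqrt\lambda\,U(y)\le e^{t^2/4}V(y-t)+C\langle y\rangle^m.\tag{8}$$

In the other direction, $\mathbb E\cosh(2\alpha(x+\xi))=e^{\alpha^2}\cosh2\alpha x$ gives

$$V(y)\le e^{\alpha^2/2}\,\|U(y+\eta)\|.\tag{9}$$

The density of $\eta$ is proportional to $e^{-\eta^2}$, so $V$ is locally bounded. Apply (9) at $y+1$, and then (8) with $t=1+\eta$:

$$V(y+1)\le C\,\|e^{(1+\eta)^2/4}\|\,V(y)+C\langle y\rangle^m.$$

The norm is finite, thanks to the square root in (7). Thus $V$ grows at most exponentially. By (8) with $t=0$, we obtain $U(y)\le A_0e^{\vartheta_0|y|}$ for some $A_0,\vartheta_0>0$. Hence $u$ has exponential type.

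**Step 3: if $\lambda>1$, then $u$ is polynomially bounded on the imaginary axis.** Here $e^{\alpha^2/2}=\sqrt\lambda$, so (8) and (9) combine to give

$$U(y)\le e^{t^2/4}\|U(y-t+\eta)\|+C\langle y\rangle^m.$$

Iterate this $n$ times using Minkowski's inequality. With $\eta_j\sim N(0,j/2)$,

$$U(y)\le e^{nt^2/4}\|U(y-nt+\eta_n)\|+C\sum_{j<n}e^{jt^2/4}\,\|\langle y-jt+\eta_j\rangle^m\|.$$

Suppose that $U(y)\le Ae^{\vartheta|y|}$ for all $y$, where $0<\vartheta\le\vartheta_0$. For $y\ge0$, take $t=\vartheta$ and $n=\lfloor y/\vartheta\rfloor$. Since $\|e^{\vartheta|\eta_n|}\|\le\sqrt2\,e^{n\vartheta^2/2}$, the first term is at most $\sqrt2\,e^{\vartheta_0^2}Ae^{3\vartheta y/4}$. The second is at most

$$Ce^{\vartheta y/4}(1+y/\vartheta)^{m+1}\le C\vartheta^{-2m-2}e^{3\vartheta y/4}.$$

As $U$ is even, we conclude that

$$U(y)\le C_1\big(A+\vartheta^{-2m-2}\big)e^{3\vartheta|y|/4},$$

with $C_1$ independent of $A$ and $\vartheta$. By induction, there is a $C_2$ such that

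$$U(y)\le C_2^{\,j+1}\exp\{(3/4)^j\vartheta_0|y|\}\qquad\text{for all }j\ge0.$$

Taking $j=\lceil\log\langle y\rangle/\log(4/3)\rceil$ gives $|u(iy)|\le U(y)\le C\langle y\rangle^C$.

For every $\lambda$, then, $u$ has exponential type and is polynomially bounded on a line $L$. This line is $\mathbb R$ if $\lambda\le1$ and $i\mathbb R$ if $\lambda>1$.

**Step 4: factoring the equation.** Put $\kappa=\log\lambda$, $w=u''-\kappa u$ and

$$\Phi(t)=\frac{e^t-e^\kappa}{t-\kappa}=\int_0^1e^{st+(1-s)\kappa}\,ds=\sum_{k\ge0}\gamma_kt^k.$$

Then $\Phi>0$ on $\mathbb R$ and $0<\gamma_k\le C/k!$. Comparing coefficients gives $-\kappa\gamma_0=1-\lambda$ and $\gamma_{k-1}-\kappa\gamma_k=1/k!$ for $k\ge1$. Since $u_2=B_u$,

$$u_2-\lambda u^2=\sum_{k\ge0}\gamma_k\big[(u^{(k+1)})^2-\kappa(u^{(k)})^2\big].$$

The series converges locally uniformly, because $u$ has exponential type. By (4), the left side is $2\lambda au+\lambda a^2+b$. Differentiation gives polynomials $a_1,a_2,a_3$ such that

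$$\sum_{k\ge0}\gamma_k\,u^{(k+1)}w^{(k)}=a_1u'+a_2u+a_3.\tag{10}$$

**Step 5: $w$ is a polynomial.** We may assume $w\not\equiv0$. Let $\epsilon$ be either of the two points of modulus one on $L$. Lemma 2(a), applied to $u(\pm\epsilon\zeta)$, bounds $u$ polynomially in a strip around $L$. By Cauchy's estimate, $w$ has exponential type and is polynomially bounded on $L$.

Now apply Lemma 2 to $f_1(\zeta)=u(\epsilon\zeta)$ and $f_2(\zeta)=w(\epsilon\zeta)$. Cauchy's estimate, with (a) for $f_1$ and (b) for $f_2$, shows that $\omega_2\le\omega_1$.

Suppose that $\omega_2>0$. By (b), both $|u|$ and $|w|$ grow exponentially along the points $\epsilon\zeta_n$. Divide (10) by $uw$ at these points. The right side tends to zero, since $u'/u$ is bounded there. By (c), the $k$th term on the left is bounded by $C\sqrt{k+1}\,3^{-k}$. The left side therefore tends to

$$\frac{-i\omega_1}{\epsilon}\;\Phi\!\left(-\frac{\omega_1\omega_2}{\epsilon^2}\right).$$

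This is nonzero, because $\omega_1>0$ and $\epsilon^2=\pm1$. The contradiction shows that $\omega_2\le0$.

By (a), $w$ is polynomially bounded on one side of $L$. The other choice of $\epsilon$ covers the other side. Liouville's theorem now shows that $w$ is a polynomial.

It follows that $u$ is a polynomial plus a solution of $h''=\kappa h$. Such solutions satisfy $Ph=e^{\kappa/2}h$. Since $P$ is injective, $g$ has the same form. Finally, if $\operatorname{Var}g(x+W)$ is constant, then (4) holds with $\lambda=1$. So $g$ is a polynomial, and it is affine by (6). ∎

## Appendix C. Proof of Theorem 2

We first determine when smoothing preserves a variance restriction. For $0<\rho<1$ and $\ell>0$, put $Tf(x)=\mathbb Ef(\rho x+\ell W)$.

**Lemma 3.** *Let $(\mu,v)$ be mean and variance functions that obey one of the variants, with $T(\mu^2)$ finite everywhere. Put $M=\mu^2+v$, $\tilde\mu=T\mu$ and $\tilde v=TM-\tilde\mu^2$. Then $(\tilde\mu,\tilde v)$ obeys the same variant if and only if $(\mu,v)$ is exceptional. In that case $(\tilde\mu,\tilde v)$ is also exceptional, and $\tilde\mu\ne\mu$ unless $\mu$ is constant.*

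*Proof.* For a polynomial $p$, let $\hat p(x)=\mathbb Ep(x+\ell W)$, which has the same leading term. For complex $a$,

$$T(pe^{a\,\cdot})(x)=\hat p(\rho x+a\ell^2)\,e^{a^2\ell^2/2}e^{a\rho x}.\tag{11}$$

Consequently, if $h''=\kappa h$, then

$$(Th)''=\rho^2\kappa\,Th,\qquad T(h^2)=e^{\kappa\ell^2}(Th)^2+\text{const}.\tag{12}$$

We also use the linear independence of the functions $x^je^{ax}$.

*Necessity.* Suppose that both pairs obey the variant, and mark the coefficients of the second pair by tildes. Complete the square to write $M=(1+c)(\mu+q_1)^2+q_0$ with polynomials $q_0,q_1$. Then $g(x)=(\mu+q_1)(\ell x)$ satisfies (4) with $\lambda=(1+\tilde c)/(1+c)$. Theorem 1 gives

$$\mu=q+h,\qquad h''=\kappa h,\qquad \kappa=\ell^{-2}\log\lambda.$$

For Poly($k$) we have $\lambda=1$, so $\mu$ is a polynomial, say of degree $d$. The polynomial $T(\mu^2)-(T\mu)^2=\tilde v-Tv$ has degree at most $2k$. By (6), $d\le k+1$.

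For Quad, $T(\mu^2)-\lambda(T\mu)^2$ is an affine function of $T\mu$. If $\lambda=1$, then $\mu$ is a polynomial, and (6) gives $2d-2\le d$, so $d\le2$. If $\lambda\ne1$, compare the purely polynomial parts. A nonconstant $q$ would give degree $2\deg q$ on one side and at most $\deg q$ on the other. So $q$ is constant. In these variants, (11) and (12) show that $T\mu$ is exceptional as well.

For General, both pairs are exceptional if $\kappa=0$ or if $h$ is a multiple of one real exponential. Otherwise, $h=A_+e^{ax}+A_-e^{-ax}$ with $a^2=\kappa\ne0$ and $A_+A_-\ne0$. Put $p=p_1+2(1+c)q$ and $\tilde p=\tilde p_1+2(1+\tilde c)Tq$. Then

$$\begin{aligned}M&=(1+c)h^2+ph+\text{polynomial},\\ TM&=(1+\tilde c)(Th)^2+\tilde p\,Th+\text{polynomial}.\end{aligned}\tag{13}$$

Apply $T$ to the first line and compare the coefficients of $e^{\pm a\rho x}$. By (11),

$$\tilde p(x)=\hat p(\rho x+a\ell^2)=\hat p(\rho x-a\ell^2).$$

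A polynomial with a nonzero period is constant. So $p$ and $\tilde p$ are constant, and both pairs are exceptional.

*Sufficiency.* For Poly($k$), use (6). For Quad with $\mu$ of degree at most two, (5) shows that $T(\mu^2)-(T\mu)^2$ is affine in $T\mu$. For the other exceptions of Quad, use (12). For General, (11) and (12) turn the first line of (13) into a formula of the second kind, with $1+\tilde c=(1+c)e^{\kappa\ell^2}>0$. Substituting $Th=\tilde\mu-Tq$ gives the required form of $\tilde v$.

Finally, $T$ multiplies every exponent by $\rho$, and the leading coefficient of a polynomial of degree $d$ by $\rho^d$. An exceptional $\mu$ with $T\mu=\mu$ is therefore constant. ∎

**Proof of part 1.** Take two models that agree on the three observable objects in Definition 1, and mark the second by tildes. Work in a stratum outside a null set. Both treatment means equal $\mathbb E[X\mid z]$, and we translate them to zero. This changes neither the variant nor which strata are exceptional.

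Let $s^2,\tilde s^2$ be the treatment variances, and let $\varphi,\tilde\varphi$ be the characteristic functions of the errors. Put $M_0=1$, $M_1=\mu_Y$ and $M_2=\mu_Y^2+v_Y$. Computing $\mathbb E[Y^je^{itX}\mid z]$ in both models gives

$$\varphi(t)\,\mathbb E\big[M_j(X^*)e^{itX^*}\big]=\tilde\varphi(t)\,\mathbb E\big[\tilde M_j(\tilde X^*)e^{it\tilde X^*}\big],\qquad j=0,1,2.\tag{14}$$

For $j=0$ this reads $\varphi(t)=\tilde\varphi(t)e^{-\delta t^2/2}$, where $\delta=\tilde s^2-s^2$. In particular, $\delta$ does not depend on $z$. After exchanging the models if necessary, we may assume $\delta\ge0$.

Let $G\sim N(0,\delta)$ be independent of $X^*$. Near $t=0$ we can cancel $\tilde\varphi$ in (14), which gives

$$\mathbb E\big[M_j(X^*)e^{it(X^*+G)}\big]=\mathbb E\big[\tilde M_j(\tilde X^*)e^{it\tilde X^*}\big].$$

By (2) and Hölder's inequality, both sides are entire in $t$. They therefore agree everywhere, and uniqueness of Fourier transforms yields

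$$\tilde M_j(x)=\mathbb E[M_j(X^*)\mid X^*+G=x].\tag{15}$$

If $\delta=0$, the error distributions and all the functions in Definition 1 agree.

If $\delta>0$, then (15) says $\tilde M_j=TM_j$, with $\rho=s^2/(s^2+\delta)$ and $\ell^2=\rho\delta$. Since $\ell^2<s^2$, each $N(x,\ell^2)$ density is bounded by a multiple of the $N(0,s^2)$ density. So $T(\mu_Y^2)$ is finite everywhere. Lemma 3 makes almost every stratum exceptional in both models, contrary to the hypothesis. ∎

**Proof of part 2.** For every sufficiently small $\delta>0$, we can realize the error as $\Delta X=G+\widetilde{\Delta X}$. Here $G\sim N(0,\delta)$, and $G$, $\widetilde{\Delta X}$ and $(Z,X^*,Y)$ are mutually independent. Put $\tilde X^*=X^*+G$, and leave $Z$, $X$ and $Y$ unchanged.

Then $\tilde X^*$ is conditionally Gaussian, $X=\tilde X^*+\widetilde{\Delta X}$, and the new error is centered and independent of $(Z,\tilde X^*,Y)$. The conditional quantile function of $Y$ given $(Z,\tilde X^*)$ supplies a mechanism as in (1). Its conditional moments are given by (15), and (2) holds by Jensen's inequality.

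By Lemma 3, this model belongs to the same variant, and it changes the causal curve in almost every stratum where the curve is not constant. Different values of $\delta$ give different treatment variances, and hence different models. ∎

## Appendix D. Proof of Proposition 1

Write $P_tf(x)=\mathbb Ef(x+\sqrt t\,W)$, and translate $\mu_{X^*}(z)$ to zero. Put $\rho=\sigma_{X^*}^2(z)/\sigma_X^2$. Given $X=x$, the treatment has distribution $N(\rho x,\rho\tau^2)$. Hence

$$m=P_{t_0}f_0,\qquad f_0(x)=\mu_Y(z,\rho x),\qquad t_0=\tau^2/\rho.$$

By (5), after rescaling, and the law of total variance, (3) equals $v_Y$ at $t=t_0$. Solving $t_0=\tau^2\sigma_X^2/(\sigma_X^2-\tau^2)$ gives the formula for $\tau^2$.

For uniqueness, suppose that $0\le t_1<t_2$ both make (3) a finite constant. Put

$$N_t(x)=\sum_{k\ge0}t^km^{(k)}(x)^2/k!.$$

Then $N_{t_2}$ is finite, and $N_{t_2}-N_{t_1}$ is constant. For each $x$, the series

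$$f=\sum_{k\ge0}\frac{t_2^{k/2}m^{(k)}(x)}{k!}\,\mathrm{He}_k\!\left(\frac{\cdot-x}{\sqrt{t_2}}\right)$$

converges in $L^2(N(x,t_2))$. The entire functions $P_{t_2}f$ and $m$ have the same Taylor series at $x$, so $P_{t_2}f=m$. By injectivity, $f$ does not depend on $x$.

Let $d=t_2-t_1$. By (5), $N_{t_2}=P_{t_2}(f^2)$ and $N_{t_1}=P_{t_1}\big((P_df)^2\big)$ everywhere. Thus

$$P_{t_1}\big[P_d(f^2)-(P_df)^2\big]$$

is constant. Injectivity shows that $P_d(f^2)-(P_df)^2$ is constant. By Theorem 1, after rescaling, $f$ is affine. Then $m$, $f_0$ and $\mu_Y(z,\cdot)$ are affine too, contrary to the hypothesis. ∎
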